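# A PIVOT COORDINATE FOR MULTINOMIAL POLICIES ON THE SIMPLEX: A SHORT PROOF OF THE REGRET BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multinomial mirror descent minimizes a convex function on the simplex from one noisy value per round. Anonymous (2026) proved that its expected regret is $\widetilde O(K^{1/2}T^{3/4})$ for Lipschitz objectives and $\widetilde O(K^{1/3}T^{2/3})$ for smooth ones. We give a short, self-contained proof for the same algorithm and parameters, with the same logarithmic factors. The main step compares every coordinate of the policy gradient with one pivot coordinate. Jensen's inequality and the multinomial covariance then suffice, and the sharp binomial deviation estimate of the original proof is no longer needed, nor are the error terms it creates. The argument also shows that a smaller, constant correction weight works.

## 1 INTRODUCTION

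A learner who divides a unit resource among $K$ alternatives can explore by splitting it into $n$ equal pieces and assigning the pieces independently at random. This multinomial policy always produces a feasible allocation. One observed loss gives an unbiased estimate of the gradient of its expected loss.

Anonymous (2026), cited below as [MP], combines this estimate with entropic mirror descent. Their main result, Theorem 3.1, bounds the regret in three cases. We reprove all three from two lemmas: a first-order comparison and a telescoping bound. Both are proved here in full.

### 1.1 Motivation

The difficult case is that of a general convex $L$-Lipschitz objective. The policy value can then be nonconvex in the policy mean $m$. Its first-order comparison with a point $p$ carries an error
$$
\kappa\,\frac{L}{\sqrt n}\sum_j\frac{p_j}{\sqrt{m_j}},
$$
which is large near the boundary. The algorithm has a correction of weight $\rho$ that cancels this error when $\kappa\le2\rho$. The value of $\kappa$ therefore matters.

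The variance argument in [MP, (94)] gives $\kappa=2$. This is too large, because the prescribed weight is at most $\sqrt{2/\pi}$. To reach $\kappa=2\sqrt{2/\pi}$, [MP, Lemma F.1] bounds the binomial mean absolute deviation with its sharp Gaussian constant, using an exact formula, a Poisson comparison, and Stirling's inequality. Two residual errors remain. They are controlled through the probability floor and the rate at which the weight approaches $\sqrt{2/\pi}$.

We obtain $\kappa=5/4$ from variances alone. Since $5/8<\sqrt{2/\pi}$, none of these further steps is required.

### 1.2 Related work

**Multinomial policies.** The only earlier proof of the theorem that we know of is the one in [MP]. Table 1 compares it with ours. We keep its plan of combining a first-order "bridge" with mirror descent. Our bridges for smooth and MP convex objectives are its Lemmas E.4 and E.3 in different notation. Our general bridge starts from its pairwise difference identity (97), which we rederive. Pasteris et al. (2024) use multinomial sampling for submodular bandits whose policy reward is concave. Sauer (1991) discusses the failure of multinomial averaging to preserve convexity.

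Table 1: The two proofs for general convex Lipschitz objectives. Here $\delta$ is the probability floor.

| Ingredient | [MP] | This paper |
|---|---|---|
| Estimate for the counts | Sharp mean absolute deviation | Covariance |
| Coefficient $\kappa$ | $2\sqrt{2/\pi}\approx1.596$ | $5/4$ |
| Floor-dependent errors in the bridge | Terms in $(n\delta)^{-1/2}$ and $(n\delta)^{-1}$ | None |
| Treatment of the correction | Modified Bregman divergence | Shift of the summation index |

**Bandit convex optimization.** One-point gradient methods with horizon exponents $3/4$ and $2/3$ go back to Flaxman et al. (2005) and Saha & Tewari (2011). He & Zhang (2026) sharpen the analysis of spherical sampling by bounding the played loss together with the linear term, as the bridges here also do. On general convex bodies of dimension $d$, Obozov et al. (2026) obtain $O(\sqrt d\,T^{3/4})$ regret, and Bakhtiari et al. (2026) obtain $\widetilde O(d^{3/2}\sqrt T)$. These results concern other algorithms and do not imply the theorem considered here.

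**Standard tools.** Forcing one draw to take a given value is the usual size-bias construction (Goldstein & Rinott, 1996). We extend the objective by the formula of McShane (1934), as does [MP]. Our telescoping argument is the standard one for exponential weights and composite mirror descent (Auer et al., 2002; Duchi et al., 2010).

### 1.3 Our contributions

**A pivot argument for the general bridge.** We measure all finite differences from the coordinate that maximizes $p_j/\sqrt{m_j}$. That coordinate drops out of the error. The remaining terms have enough cancellation for a variance bound to give $\kappa=5/4$ (Lemma 2.1(i)). This is the new idea in the paper.

**One regret argument for every case.** Lemma B.1 treats the corrected and uncorrected updates together. It yields the main theorem of [MP] and extends its general case to every weight in $[5/8,1]$ (Theorem 3.1). The sparse guarantees of [MP] follow by substitution (Theorem 3.2).

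## 2 PROBLEM FORMULATION AND MULTINOMIAL POLICIES

This section recalls the setting of [MP] and states the first-order comparison.

### 2.1 Problem statement

Let $K,T\ge2$ and $\Delta:=\{x\in\mathbb R^K_{\ge0}:\sum_jx_j=1\}$. The objective $V:\Delta\to\mathbb R$ is convex and $L$-Lipschitz in $\ell_1$. It has a minimizer $x^*$, possibly on the boundary, with value $V^*$.

In round $t$ the learner plays $X_t\in\Delta$ and receives $Y_t=V(X_t)+\epsilon_t$. With $\mathcal F_t$ denoting the history through round $t$, the noise satisfies $\mathbb E[\epsilon_t\mid X_t,\mathcal F_{t-1}]=0$ and $|\epsilon_t|\le\sigma$. Put
$$
R_T:=\sum_{t=1}^T\bigl(V(X_t)-V^*\bigr),\qquad B:=2(L+\sigma),\qquad D:=\log K,\qquad u:=\mathbf 1/K.
$$
Since $\Delta$ has $\ell_1$-diameter two, we always have $|Y_t-Y_1|\le B$ and $R_T\le 2LT\le BT$.

### 2.2 Policy value and first-order bridges

Fix an integer $n\ge1$. The policy with mean $m\in\Delta$ plays $X=N/n$, where $N\sim\mathrm{Mult}(n,m)$. Its value is $F(m):=\mathbb EV(X)$.

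The objective is *MP convex* if $F$ is convex for every $n$. It is *$\beta$-smooth* if its gradient along the affine hull of $\Delta$ extends to a map $\nabla V$ on $\Delta$ that is $\beta$-Lipschitz in $\ell_2$. A convex $\beta$-smooth objective satisfies
$$
0\le V(y)-V(x)-\langle\nabla V(x),y-x\rangle\le\tfrac\beta2\|y-x\|_2^2\qquad(x,y\in\Delta).\tag{1}
$$

For $m$ with positive coordinates and $p\in\Delta$, define
$$
r_j:=\frac{X_j}{m_j},\qquad G_j(m):=n\,\mathbb E[(r_j-1)V(X)],\qquad A_p(m):=\sum_j\frac{p_j}{\sqrt{m_j}}.
$$
The vector $G(m)$ will be the mean of the algorithm's gradient estimate.

**Lemma 2.1 (First-order bridges).** *Let $m,p\in\Delta$, with all $m_j>0$.*

*(i) For every convex $L$-Lipschitz $V$,*
$$
F(m)+\langle G(m),p\rangle\le V(p)+\frac{5L}{4\sqrt n}A_p(m)+4L\sqrt{K/n}.
$$

*(ii) If $F$ is convex and $p$ has at most $s$ nonzero coordinates, then*
$$
F(m)+\langle G(m),p\rangle\le V(p)+L\sqrt{(s-1)/n}.
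$$

*(iii) If $V$ is $\beta$-smooth, then*
$$
F(m)+\langle G(m),p\rangle\le V(p)+\beta/n.
$$

Appendix A contains the proof.

## 3 MULTINOMIAL POLICY MIRROR DESCENT

### 3.1 The algorithm

The method is Algorithm 1 of [MP]. It takes a resolution $n$, a weight $\rho\ge0$, and multipliers $\eta_0,\delta_0>0$. Its step size and floor are
$$
\eta:=\min\left\{\frac{\eta_0}{2B}\sqrt{\frac{D}{n(K-1)T}},\ \frac1{2\delta_0BnK}\right\},\qquad\delta:=\delta_0\eta Bn.\tag{2}
$$
Thus $K\delta\le1/2$, and $u$ belongs to $\Delta_\delta:=\{z\in\Delta:\min_jz_j\ge\delta\}$.

**Algorithm 1.** Play $X_1=u$, observe $Y_1$, and set $m_1=u$. For $t=1,\dots,T-1$:

1. Draw $N_t\sim\mathrm{Mult}(n,m_t)$, play $X_{t+1}=N_t/n$, and observe $Y_{t+1}$.
2. Set $g_{t,j}:=(Y_{t+1}-Y_1)(N_{t,j}/m_{t,j}-n)$ for each $j$.
3. With $b:=2\rho L/\sqrt n$, update
$$
m_{t+1}:=\operatorname*{arg\,min}_{z\in\Delta_\delta}\Bigl\{\eta\langle g_t,z\rangle+\sum_jz_j\log\frac{z_j}{m_{t,j}}-2\eta b\sum_j\sqrt{z_j}\Bigr\}.\tag{3}
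$$

The last term in (3) is written $\eta\rho\,\Phi_n(z)$ in [MP].

### 3.2 General convex regret

**Theorem 3.1 (General convex regret; [MP, Theorem 3.1]).** *In the setting of Section 2.1, fix $n_0,\eta_0,\delta_0>0$ and $c\ge0$. Run Algorithm 1 with $n=\lceil n_0\lceil\nu\rceil\rceil$, where $\nu$ and $\rho$ are chosen as follows.*

*(i) General objectives. With $\nu=(T/D)^{1/2}$ and $\rho=\rho_T:=(\sqrt{2/\pi}-cT^{-1/8})_+$,*
$$
\mathbb E[R_T]=O\bigl(K^{1/2}(\log K)^{1/4}T^{3/4}\bigr).
$$

*(ii) MP convex objectives. With $\nu=(T/D)^{1/2}$ and $\rho=0$, the same bound holds.*

*(iii) $\beta$-smooth objectives. With $\nu=(T/(KD))^{1/3}$ and $\rho=0$,*
$$
\mathbb E[R_T]=O\bigl((K\log K)^{1/3}T^{2/3}\bigr).
$$

*These bounds hold for all $K,T\ge2$. Their constants depend only on $L,\sigma,n_0,\eta_0,\delta_0$, together with $c$ in (i) and $\beta$ in (iii).*

The proof is in Appendix B. It also establishes (i) with $\rho_T$ replaced by any $\rho\in[5/8,1]$, uniformly over that interval.

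### 3.3 Regret with a sparse optimizer

**Theorem 3.2 (Sparse optimizer; [MP, Theorem 3.2]).** *In the same setting, suppose $x^*$ has at most $s$ nonzero coordinates, and take $\rho=0$.*

*(i) If $s=1$, then $n=1$ gives $\mathbb E[R_T]=O(\sqrt{KT\log K})$.*

*(ii) If $2\le s\le K$ and $V$ is MP convex, then $n=\lceil n_0\lceil\nu\rceil\rceil$ with $\nu=\frac LB\sqrt{\frac{(s-1)T}{(K-1)D}}$ gives $\mathbb E[R_T]=O((Ks\log K)^{1/4}T^{3/4})$.*

*The constants depend only on $L,\sigma,n_0,\eta_0,\delta_0$.*

Appendix C derives this from the same two lemmas.

## 4 CONCLUSION

The regret bounds for multinomial mirror descent follow from size biasing, second moments, and one telescoping sum. A pivot coordinate brings the boundary error below what the correction cancels, so neither the constant $\sqrt{2/\pi}$ nor the schedule $T^{-1/8}$ is essential. We have not determined the smallest possible coefficient in Lemma 2.1(i). It cannot be zero, by [MP, Proposition F.1].

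## REFERENCES

Anonymous. Multinomial policies for large-scale bandit convex optimization on the simplex: Algorithm design and performance analysis. Under review for ICLR 2027, 2026. Cited as [MP].

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Alireza Bakhtiari, Kevin Jamieson, Tor Lattimore, and Lillian Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

John Duchi, Shai Shalev-Shwartz, Yoram Singer, and Ambuj Tewari. Composite objective mirror descent. In *Conference on Learning Theory*, 2010.

Abraham D. Flaxman, Adam Tauman Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *ACM-SIAM Symposium on Discrete Algorithms*, pp. 385–394, 2005.

Larry Goldstein and Yosef Rinott. Multivariate normal approximations by Stein's method and size bias couplings. *Journal of Applied Probability*, 33(1):1–17, 1996.

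Linzhe He and Lijun Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

Edward J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12):837–842, 1934.

Mark Obozov, Darina Dvinskikh, and Alexander Gasnikov. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. arXiv:2612.49284, 2026.

Stephen U. Pasteris, Alberto Rumi, Fabio Vitale, and Nicolò Cesa-Bianchi. Sum-max submodular bandits. In *Artificial Intelligence and Statistics*, pp. 2323–2331, 2024.

Ankan Saha and Ambuj Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. In *Artificial Intelligence and Statistics*, pp. 636–642, 2011.

Tomas Sauer. Multivariate Bernstein polynomials and convexity. *Computer Aided Geometric Design*, 8(6):465–478, 1991.

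## A PROOFS OF THE FIRST-ORDER BRIDGES

### A.1 Multinomial identities

Write $X=\frac1n\sum_{\ell=1}^ne_{I_\ell}$, with independent labels $I_\ell$ of law $m$. Put $I:=I_n$, and let
$$
X^j:=X+(e_j-e_I)/n
$$
be the action with its last label forced to equal $j$. It depends only on the other labels, so it is independent of $I$. By symmetry of the labels, $\mathbb E[X_jh(X)]=\mathbb E[\mathbf 1\{I=j\}h(X)]$ for every function $h$. Hence
$$
\mathbb E[r_jh(X)]=\mathbb E\,h(X^j),\qquad G_j(m)=n\,\mathbb E[V(X^j)-V(X)].\tag{4}
$$

The action $X$ has mean $m$ and covariance $(\mathrm{Diag}(m)-mm^\top)/n$. Therefore, for every $v\in\mathbb R^K$,
$$
\mathbb E\Bigl(\sum_jv_j(r_j-1)\Bigr)^2\le\frac1n\sum_j\frac{v_j^2}{m_j}.\tag{5}
$$
For any $m\in\Delta$ with at most $s$ nonzero coordinates, Cauchy–Schwarz also gives
$$
\mathbb E\|X-m\|_1\le\sum_{j:\,m_j>0}\sqrt{\frac{m_j(1-m_j)}n}\le\sqrt{\frac{s-1}n}.\tag{6}
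$$

### A.2 Proof of Lemma 2.1(i)

Extend $V$ to $\mathbb R^K$ by $x\mapsto\min_{y\in\Delta}\{V(y)+L\|x-y\|_1\}$. This function agrees with $V$ on $\Delta$ and is $L$-Lipschitz. It is convex because it is a partial minimum of a jointly convex function.

Put $a_j:=p_j/\sqrt{m_j}$, and **choose a pivot $k$ for which $a_k$ is largest**. Define
$$
d_j:=n\Bigl[V(X)-V\Bigl(X+\frac{e_k-e_j}n\Bigr)\Bigr],\qquad\xi_j:=p_j(r_j-1).
$$
Since $X^j+(e_k-e_j)/n=X^k$, identity (4) gives $\mathbb E[r_jd_j]=G_j-G_k$. Average this with weights $p_j$ and use $d_k=0$:
$$
\langle G,p\rangle=\Bigl(G_k+\mathbb E\sum_jp_jd_j\Bigr)+\mathbb E\sum_{j\ne k}\xi_jd_j.\tag{7}
$$

**The first term.** By (4),
$$
\begin{aligned}
G_k+\mathbb E\sum_jp_jd_j
&=n\,\mathbb E\Bigl[V(X^k)-\sum_jp_jV\Bigl(X^k+\frac{e_I-e_j}n\Bigr)\Bigr]\\
&\le n\,\mathbb E\Bigl[V(X^k)-V\Bigl(X^k-\frac{p-m}n\Bigr)\Bigr]\\
&\le\mathbb E\bigl[V(X^k+p-m)-V(X^k)\bigr]\\
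&\le V(p)-F(m)+L\,\mathbb E\|X-m\|_1+4L/n.
\end{aligned}
$$
The first inequality is Jensen's, applied over $j$ and $I$ with $X^k$ fixed. The second holds because slopes of a convex function are nondecreasing along a line. The third uses Lipschitz continuity and $\|X^k-X\|_1\le2/n$. By (6) and $K\ge2$, the last two terms total at most $4L\sqrt{K/n}$.

**The second term.** Let $d:=n[V(X)-V(X+e_k/n)]$. Lipschitz continuity gives $|d|\le L$ and $|d_j-d|\le L$, so
$$
\sum_{j\ne k}\xi_jd_j\le L\sum_{j\ne k}|\xi_j|+L\Bigl|\sum_{j\ne k}\xi_j\Bigr|.
$$
Put $S:=\sum_{j\ne k}a_j$. The choice of pivot ensures $\sum_{j\ne k}a_j^2\le a_kS$. Bounding each expected absolute value through (5), we obtain
$$
\mathbb E\sum_{j\ne k}\xi_jd_j\le\frac L{\sqrt n}\bigl(S+\sqrt{a_kS}\bigr)\le\frac L{\sqrt n}\Bigl(S+\frac S4+a_k\Bigr)\le\frac{5L}{4\sqrt n}A_p(m).
$$
Substituting both estimates into (7) proves (i). □

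### A.3 Proof of Lemma 2.1(ii) and (iii)

**(ii)** Differentiating the multinomial probabilities shows that the derivative of $F$ at $m$ in direction $p-m$ is
$$
\mathbb E\Bigl[V(X)\sum_j(p_j-m_j)\frac{N_j}{m_j}\Bigr]=\langle G(m),p\rangle.
$$
Convexity of $F$ gives $F(m)+\langle G(m),p\rangle\le F(p)$. By (6) applied at $p$, we have $F(p)\le V(p)+L\sqrt{(s-1)/n}$.

**(iii)** Apply the upper bound in (1) to (4), and use $\mathbb E[e_I\mid X]=X$:
$$
G_j\le\mathbb E\langle\nabla V(X),e_j-e_I\rangle+\beta/n=\mathbb E\langle\nabla V(X),e_j-X\rangle+\beta/n.
$$
Average with weights $p_j$. The lower bound in (1) gives $\mathbb E\langle\nabla V(X),p-X\rangle\le V(p)-F(m)$, which proves (iii). □

## B PROOFS FOR MULTINOMIAL MIRROR DESCENT

### B.1 From a bridge to regret

**Lemma B.1 (Regret at any resolution).** *Run Algorithm 1 with any $n\ge1$ and $\rho\ge0$. Suppose that, for some $\varepsilon\ge0$,*
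$$
F(m)+\langle G(m),x^*\rangle\le V^*+bA_{x^*}(m)+\varepsilon\qquad\text{for all }m\in\Delta_\delta.\tag{8}
$$
*Then, with $C:=1+2/\eta_0+2\delta_0+\eta_0(e^{1/\delta_0}+2\delta_0)$,*
$$
\mathbb E[R_T]\le CB\sqrt{nKDT}+(\varepsilon+b\sqrt K)\,T.\tag{9}
$$

*Proof.* **The comparator.** Let $p:=(1-K\delta)x^*+K\delta u\in\Delta_\delta$. Identity (4) gives $G_j\le2L$, so $F(m)+\langle G(m),u\rangle\le V^*+4L$. Combine this inequality and (8) with weights $K\delta$ and $1-K\delta$:
$$
F(m)-V^*\le bA_p(m)-\langle G(m),p\rangle+\varepsilon+4LK\delta.\tag{10}
$$

**The estimate.** The noise is conditionally centered, $Y_1$ is $\mathcal F_t$-measurable, and $N_{t,j}/m_{t,j}-n$ has conditional mean zero. Hence $\mathbb E[g_t\mid\mathcal F_t]=G(m_t)$. The definition of $g_t$ and (5) also give
$$
\langle m_t,g_t\rangle=0,\qquad|\eta g_{t,j}|\le\frac{\eta Bn}\delta=\frac1{\delta_0},\qquad\mathbb E\sum_jm_{t,j}g_{t,j}^2\le B^2nK.\tag{11}
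$$

**One step.** Write $m=m_t$, $z=m_{t+1}$, and $g=g_t$. The objective in (3) has nonnegative derivative at $z$ in direction $p-z$. Rearranged, this says
$$
\eta\bigl(bA_p(z)-\langle g,p\rangle\bigr)\le\sum_jp_j\log\frac{z_j}{m_j}+\sum_jz_j\log\frac{m_je^{-\eta g_j}}{z_j}+\eta b\sum_j\sqrt{z_j}.\tag{12}
$$
The last term is at most $\eta b\sqrt K$. By $\log x\le x-1$ and (11), the middle term is at most
$$
\sum_jm_j\bigl(e^{-\eta g_j}-1+\eta g_j\bigr)\le e^{1/\delta_0}\eta^2\sum_jm_jg_j^2.
$$

**Summation.** Over $t=1,\dots,T-1$, the first term on the right of (12) telescopes to $\sum_jp_j\log(Km_{T,j})\le D$. Since $A_p(m_1)=\sqrt K$ and $A_p\ge0$, we also have $\sum_tA_p(m_t)\le\sqrt K+\sum_tA_p(m_{t+1})$. Taking expectations gives
$$
\mathbb E\sum_{t=1}^{T-1}\bigl(bA_p(m_t)-\langle G(m_t),p\rangle\bigr)\le\frac D\eta+e^{1/\delta_0}\eta B^2nKT+b\sqrt K\,T.
$$
Now use (10), $\mathbb EV(X_{t+1})=\mathbb EF(m_t)$, and $4LK\delta\le2\delta_0\eta B^2nK$. The first round costs at most $B$, so
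$$
\mathbb E[R_T]\le B+\frac D\eta+(e^{1/\delta_0}+2\delta_0)\eta B^2nKT+(\varepsilon+b\sqrt K)T.
$$

**The step size.** Put $U:=\sqrt{nKDT}\ge1$. If $nKD>T$, then $R_T\le BT\le BU$ and (9) holds. Otherwise $nKD\le U$, and (2) gives
$$
D/\eta\le(2/\eta_0+2\delta_0)BU,\qquad\eta B^2nKT\le\eta_0BU.
$$
Substitution proves (9). □

### B.2 Proof of Theorem 3.1

If $\nu<1$, the stated rate is at least $T$, so $R_T\le2LT$ suffices. Assume $\nu\ge1$. Then $n_0\nu\le n\le(2n_0+1)\nu$.

**(i)** Suppose $\rho\in[5/8,1]$, so that $5L/(4\sqrt n)\le b\le2L/\sqrt n$. Lemma 2.1(i) gives (8) with $\varepsilon=4L\sqrt{K/n}$. By (9),
$$
\mathbb E[R_T]\le CB\sqrt{nKDT}+6LT\sqrt{K/n}.\tag{13}
$$
For $\nu=(T/D)^{1/2}$, both terms are $O(K^{1/2}D^{1/4}T^{3/4})$.

The prescribed weight $\rho_T$ is less than one, so only the possibility $\rho_T<5/8$ remains. In that case $cT^{-1/8}>\sqrt{2/\pi}-5/8>1/6$. Hence $T^{1/4}<36c^2$ and $R_T\le2LT\le72Lc^2T^{3/4}$.

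**(ii)** Lemma 2.1(ii) gives (8) with $b=0$ and $\varepsilon=L\sqrt{K/n}$. Thus (13) holds again.

**(iii)** Lemma 2.1(iii) gives (8) with $b=0$ and $\varepsilon=\beta/n$. Thus
$$
\mathbb E[R_T]\le CB\sqrt{nKDT}+\beta T/n.
$$
For $\nu=(T/(KD))^{1/3}$, both terms are $O((KD)^{1/3}T^{2/3})$. □

**Remark (Dependence on $c$).** The theorem permits any dependence on $c$, but the explicit bound [MP, (108)] is linear in $c$. That refinement can also be recovered. If $\nu<K$, the trivial bound $2LT$ suffices. If $\nu\ge K$, then (2) gives $n\delta=\Omega(\sqrt{\nu/K})$. Since $A_{x^*}\le\delta^{-1/2}$ on $\Delta_\delta$, a weight $\rho_T<5/8$ is covered by adding $2LcT^{-1/8}/\sqrt{n\delta}$ to $\varepsilon$. This adds $O(cLK^{1/4}D^{1/8}T^{3/4})$ to (13), matching the $c$-term of that bound.

## C REGRET WITH A SPARSE OPTIMIZER

*Proof of Theorem 3.2.* In both cases $F$ is convex, since for $n=1$ it equals the linear function $\sum_jm_jV(e_j)$. Lemmas 2.1(ii) and B.1 give
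$$
\mathbb E[R_T]\le CB\sqrt{nKDT}+LT\sqrt{(s-1)/n}.
$$
Taking $s=n=1$ proves (i).

In (ii), we have $n_0\nu\le n\le n_0\nu+n_0+1$, so the bound is
$$
O\bigl((KsD)^{1/4}T^{3/4}+\sqrt{KDT}\bigr).
$$
If $T\ge KD$, the first term dominates. If $T<KD$, then $R_T\le2LT\le2L(KD)^{1/4}T^{3/4}$. □
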